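\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cut}{cut}

\title{Exact weight conditions for tree inference with fusion penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion penalty organizes $K$ groups into a tree when its path of solutions has no split. Chiquet, Gutierrez and Rigaill guarantee this for all data when the weight of each pair of groups is the product of their sizes. We determine all the weights with this guarantee. For the $\ell_q$-norms with $1<q<\infty$ and at least two features, a positive weight matrix qualifies if and only if $w_{k\ell}=x_kx_\ell$ and the factors satisfy one inequality per pair. These matrices form a $K$-dimensional family around the known ray. For the $\ell_1$-norm, we obtain an explicit necessary and sufficient condition on arbitrary weighted graphs, with one inequality per edge. For the $\ell_\infty$-norm with at least three features and $53$ groups, no positive weights qualify. Finally, for a single feature whose order is known, the admissible weights form a polyhedral cone that strictly contains the distance-decreasing weights.
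\end{abstract}

\section{Introduction}

Convex clustering shrinks the means of several groups towards each other and merges two groups when their estimates coincide. Increasing the penalty yields a family of partitions, which is usually drawn as a dendrogram. This is legitimate only if merged groups never separate again. The same property lets an algorithm replace merged groups by a single one for the rest of the path.

Whether splits occur depends on the weights of the penalty. \citet{CGR} give two sufficient conditions. The first asks for uniform weights, that is, products of group sizes. The second concerns a single feature and asks for weights that decrease with the distance between the means. Two questions remain: $i)$ can one leave the uniform weights in several dimensions and keep the guarantee, and $ii)$ what is the largest set of weights for which it holds?

This paper answers both with conditions that are necessary and sufficient. Section~\ref{sec:model} sets up the problem and reviews earlier results. Section~\ref{sec:kkt} derives three lemmas from the optimality conditions. Section~\ref{sec:main} classifies the weights according to the norm, and Section~\ref{sec:order} treats ordered univariate data. The theorems are proved in the Appendix.

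\section{A fusion framework with prescribed weights}
\label{sec:model}

We are given $K$ groups with sizes $n_k>0$ and empirical means $y_k\in\R^p$, and we set $n=\sum_kn_k$. On $\R^p$, the Euclidean product and norm are written $a\cdot b$ and $|a|$. On $(\R^p)^K$ we use $\ip{a}{b}=\sum_kn_k\,a_k\cdot b_k$ and the associated norm $\|\cdot\|$. A vector $\xi$ is \emph{centered} if $\sum_kn_k\xi_k=0$. Let $\Omega$ be a norm on $\R^p$ with dual norm $\Omega^\circ$, and let $w_{k\ell}=w_{\ell k}\ge0$, $k\ne\ell$, be weights. For $\lambda>0$, we denote by $\beta(\lambda)$ the unique solution of
\begin{equation}\label{eq:problem}
\min_{\beta\in(\R^p)^K}\ \frac12\|y-\beta\|^2+\lambda J(\beta),
\qquad J(\beta)=\sum_{k<\ell}w_{k\ell}\,\Omega(\beta_k-\beta_\ell).
\end{equation}
Up to a factor $2$ in $\lambda$, this is the criterion of \citet{CGR}, who take all weights positive.

An \emph{edge} is a pair with $w_{k\ell}>0$. The path has a \emph{split} if $\beta_k(\lambda)=\beta_\ell(\lambda)$ and $\beta_k(\lambda')\ne\beta_\ell(\lambda')$ for some edge and some $0<\lambda<\lambda'$. Given the sizes and the norm, we call $w$ \emph{tree-inducing} if the path has no split for any $y$.

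\paragraph*{Links to existing works.}
The absence of splits for the $\ell_1$-norm with unit weights was proved by \citet{FHHT} on a chain and by \citet{HJBV} on the complete graph. Theorem~1 of \citet{CGR} states that $w_{k\ell}=n_kn_\ell$ is tree-inducing for the $\ell_q$-norms. \citet{JVZ} revisit its proof in the Euclidean case. They describe as mostly open the problem of finding the norms and the unequal weights for which the property holds. \citet{CS} show that the path follows a prescribed tree when the weights decay fast enough along that tree, at a rate that depends on the data.

For one feature and unit sizes, two general sufficient conditions are known. The boundary lemma of \citet{TT} holds under a diagonal dominance assumption, which here reads $\sum_{k\ne i,j}(w_{ik}+w_{jk})\le2w_{ij}$ on every edge. This excludes the complete graph with unit weights once $K\ge4$. \citet[Proposition~4]{Bach} covers both chains and complete graphs by a condition on submodular functions, which consists of exponentially many inequalities in general. Examples of splits appear in \citet{HJBV}, \citet{BFR} and \citet{KSS}.

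\paragraph*{Contributions.}
We add the following to these results.
\begin{itemize}
\item For smooth strictly convex norms and $p\ge2$, we characterize the positive tree-inducing weights (Theorem~\ref{thm:smooth}). This enlarges the ray of uniform weights to a $K$-dimensional family and shows that no further enlargement is possible. For equal sizes, the width of this family has order $K^{-3/2}$ (Corollary~\ref{cor:width}).
\item For the $\ell_1$-norm, we characterize all tree-inducing weights, sparse or not, by a condition that can be checked in $\mathcal O(K)$ operations per edge (Theorem~\ref{thm:l1}).
\item For the $\ell_\infty$-norm with $p\ge3$ and $K\ge53$, we show that no choice of sizes and positive weights is tree-inducing (Theorem~\ref{thm:linf}).
\item For ordered univariate data, we replace the distance-decreasing assumption by an exact condition (Theorem~\ref{thm:order}).
\end{itemize}

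\paragraph*{Motivating example with four groups.}
Take sizes $(10,10,10,11)$ and all weights equal to $1$. These weights are not proportional to $n_kn_\ell$. Yet Corollary~\ref{cor:width} shows that the Euclidean path is a tree for all data, in every dimension. Now take unit sizes, $w_{12}=1+\varepsilon$ with $\varepsilon>0$, and all other weights equal to $1$. For the $\ell_1$-norm, these weights are tree-inducing exactly when $\varepsilon\le2$. For the Euclidean norm in the plane, some data set produces a split, however small $\varepsilon$ is.

\section{Optimality conditions and contraction of groups}
\label{sec:kkt}

Put $Q_{k\ell}=w_{k\ell}/n_k$, and recall that $\partial\Omega(d)=\{\tau:\Omega^\circ(\tau)\le1,\ \tau\cdot d=\Omega(d)\}$. A vector $\beta$ solves \eqref{eq:problem} if and only if there are \emph{multipliers} $\tau_{k\ell}$ with
\begin{equation}\label{eq:kkt}
y_k-\beta_k=\lambda\sum_{\ell\ne k}Q_{k\ell}\tau_{k\ell},
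\qquad \tau_{k\ell}=-\tau_{\ell k}\in\partial\Omega(\beta_k-\beta_\ell).
\end{equation}
Only the multipliers on edges matter. An equivalent condition is
\begin{equation}\label{eq:var}
\ip{y-\beta}{u}\le\lambda J(u)\quad\text{for all $u$, with equality for $u=\beta$.}
\end{equation}

To \emph{contract} a set $C$ of groups is to replace it by one group with size $n_C=\sum_{k\in C}n_k$, mean $y_C=\sum_{k\in C}n_ky_k/n_C$ and weights $w_{C\ell}=\sum_{k\in C}w_{k\ell}$. We identify the vectors of the contracted problem with the vectors that are constant on $C$. This preserves $\|\cdot\|$ and $J$. If $(\beta,\tau)$ satisfies \eqref{eq:kkt} and $\beta$ is constant on $C$, then summing over $C$ shows that $\beta$ solves the contracted problem, with $w_{C\ell}\tau_{C\ell}=\sum_{k\in C}w_{k\ell}\tau_{k\ell}$.

The first lemma confines the velocity of the path to the compact set
\[
V=\{\xi\text{ centered}:\ \|\xi\|^2\le J(\xi)\},
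\]
which does not depend on the data.

\begin{lemma}\label{lem:velocity}
For $0<\lambda<\lambda'$, the vector $\xi=(\beta(\lambda)-\beta(\lambda'))/(\lambda'-\lambda)$ belongs to $V$.
\end{lemma}

\begin{proof}
Let $g=(y-\beta(\lambda))/\lambda$ and $g'=(y-\beta(\lambda'))/\lambda'$. Both are centered by \eqref{eq:kkt}, and $\xi=g'+\lambda(g'-g)/(\lambda'-\lambda)$. By \eqref{eq:var}, $\ip{g'}{\xi}\le J(\xi)$ and $\ip{g'-g}{\xi}\le0$.
\end{proof}

All our necessary conditions for tree-inducing weights come from the next lemma. For an edge $v=\{i,j\}$, we write
\[
r=Q_{ij}+Q_{ji},\qquad c_k=Q_{ik}-Q_{jk}\quad(k\notin v).
\]

\begin{lemma}\label{lem:pair}
Let $w$ be tree-inducing and contract an edge $v=\{i,j\}$. For arbitrary data of the contracted problem, let $(\beta,\tau)$ and $(\beta',\tau')$ satisfy its optimality conditions at $\lambda$ and at $\lambda'>\lambda$. Assume that $\Omega$ is differentiable at every $\beta'_v-\beta'_k$, $k\notin v$. Choose $\tau_{ik},\tau_{jk}\in\partial\Omega(\beta_v-\beta_k)$ with $w_{ik}\tau_{ik}+w_{jk}\tau_{jk}=w_{vk}\tau_{vk}$, for instance $\tau_{ik}=\tau_{jk}=\tau_{vk}$, and set
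\[
G=\lambda\sum_{k\notin v}(Q_{ik}\tau_{ik}-Q_{jk}\tau_{jk}),\qquad
G'=\lambda'\sum_{k\notin v}c_k\tau'_{vk}.
\]
Then $\Omega^\circ(G'-G)\le(\lambda'-\lambda)\,r$.
\end{lemma}

\begin{proof}
Assume $G\ne G'$ and put $\tau_{ij}=(G-G')/\Omega^\circ(G-G')$. Choose $y_i,y_j$ with weighted mean $y_v$ and difference $y_i-y_j=G+\lambda r\tau_{ij}$. Then \eqref{eq:kkt} holds at $\lambda$ in the original problem with $\beta_i=\beta_j=\beta_v$, since both the weighted sum and the difference of the equations for $i$ and $j$ hold. The pair is therefore still fused at $\lambda'$, where the solution must be $\beta'$. By differentiability, the multipliers of $(i,k)$ and $(j,k)$ at $\lambda'$ both equal $\tau'_{vk}$. Subtracting the equations for $i$ and $j$ at $\lambda'$ gives
\[
\lambda'r\ge\Omega^\circ(y_i-y_j-G')=\Omega^\circ(G-G')+\lambda r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:local}
For any norm, tree-inducing weights satisfy, on every edge $\{i,j\}$,
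\begin{equation}\label{eq:local}
\sum_{k\ne i,j}\Big|\frac{w_{ik}}{n_i}-\frac{w_{jk}}{n_j}\Big|\le w_{ij}\Big(\frac1{n_i}+\frac1{n_j}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ maximize $\Omega$ on the Euclidean unit sphere. Then $\Omega\le\Omega(u)|\cdot|$ with equality at $u$, so $\Omega$ is differentiable at $u$ with gradient $\Omega(u)u$. Contract $v=\{i,j\}$ and take $y_v=0$, $y_k=t_ku$, where the $t_k$ are distinct, nonzero, and such that $c_kt_k\le0$. For small $\lambda$, \eqref{eq:kkt} is solved by points of the line $\R u$ in the same order, with $\tau_{vk}=-\sign(t_k)\nabla\Omega(u)$. Lemma~\ref{lem:pair} gives $\sum_k|c_k|\le r$, which is \eqref{eq:local}.
\end{proof}

\section{Tree-inducing weights for the $\ell_q$-norms}
\label{sec:main}

We assume $K\ge3$. A norm is \emph{smooth} if it is differentiable away from $0$, and \emph{strictly convex} if its unit sphere contains no segment. The $\ell_q$-norms with $1<q<\infty$ have both properties. Define
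\[
S_{ij}=\max\{\Omega^\circ(\xi_i):\ \xi\in V,\ \xi_i=\xi_j\}.
\]
This number depends only on the sizes, the weights and the norm. By Lemma~\ref{lem:velocity}, it bounds the speed of any cluster that contains $i$ and $j$. Our main result is the following.

\begin{theorem}\label{thm:smooth}
Let $p\ge2$ and let $\Omega$ be smooth and strictly convex. Positive weights are tree-inducing if and only if there are $x_1,\dots,x_K>0$ such that, for all $i\ne j$,
\begin{equation}\label{eq:product}
w_{ij}=x_ix_j
\qquad\text{and}\qquad
\Big|\frac{n_i}{x_i}-\frac{n_j}{x_j}\Big|\,S_{ij}\le x_i+x_j .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:smooth}. Uniform weights correspond to $x_k=n_k$, where the left side of the inequality vanishes. In that case, \citet{CGR} keep $\lambda\tau_{ij}$ constant inside each cluster. We start from their construction and add a correction proportional to the displacement of the cluster. For the converse, we study the path just before all groups collapse to a point. Nearly collinear configurations force the product form, and the speed $S_{ij}$ is attained in the limit.

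Although $S_{ij}$ is defined by a maximization, it is easy to estimate. This gives explicit non-uniform weights (Appendix~\ref{app:width}).

\begin{corollary}\label{cor:width}
Let $\Omega$ be the $\ell_q$-norm with $1<q<\infty$, let $p\ge2$, and put $\kappa=p^{|1/2-1/q|}$. Consider $w_{k\ell}=n_kn_\ell\,\rho_k\rho_\ell$ with all $\rho_k>0$.
\begin{enumerate}
\item These weights are tree-inducing as soon as
\[
\Big|\log\frac{\rho_k}{\rho_\ell}\Big|\le\frac1{2\kappa}\Big(\frac{n_k+n_\ell}{n}\Big)^{3/2}\quad\text{for all }k\ne\ell.
\]
\item If the sizes are equal and these weights are tree-inducing, then, as $K\to\infty$,
\[
\max_{k,\ell}\log(\rho_k/\rho_\ell)\le(4\sqrt6+o(1))\,K^{-3/2}.
\]
\end{enumerate}
\end{corollary}

For the Euclidean norm $\kappa=1$, so the exponent $3/2$ is sharp, uniformly in the dimension. The $\ell_1$-norm leaves much more freedom, because the condition of Lemma~\ref{lem:local} is then the only obstruction.

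\begin{theorem}\label{thm:l1}
Let $\Omega$ be the $\ell_1$-norm and $p\ge1$. Nonnegative weights are tree-inducing if and only if \eqref{eq:local} holds on every edge.
\end{theorem}

The proof, in Appendix~\ref{app:l1}, rests on the fact that \eqref{eq:local} is preserved when an edge is contracted. The theorem also covers every norm when $p=1$, and the $\ell_\infty$-norm when $p=2$, which is a rotated multiple of the $\ell_1$-norm.

The left side of \eqref{eq:local} vanishes for uniform weights, so a whole neighborhood of them is tree-inducing. With unit sizes, any weights in $[1,\,1+2/(K-2)]$ qualify. A chain with unit sizes qualifies exactly when its sequence of weights, extended by $0$ at both ends, is concave. Condition \eqref{eq:local} replaces the sum $w_{ik}+w_{jk}$ of \citet{TT} by a difference. Being necessary, it also follows from the condition of \citet{Bach} for cut functions.

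One norm remains, and it behaves differently from all the others.

\begin{theorem}\label{thm:linf}
Let $\Omega$ be the $\ell_\infty$-norm, $p\ge3$ and $K\ge53$. Whatever the sizes, no positive weights are tree-inducing.
\end{theorem}

The proof is in Appendix~\ref{app:linf}. Theorem~1 of \citet{CGR} is stated for $q=\infty$ too, and that case must be excluded when $p\ge3$. Their argument uses the gradient of $\Omega$ at the difference of two distinct clusters, which need not exist for this norm. All other cases of their theorem are contained in Theorems~\ref{thm:smooth} and~\ref{thm:l1}.

\begin{remark}[On the scope of the classification]
For positive weights and $\ell_q$-norms, the only case left open is $q=\infty$ with $p\ge3$ and $K\le52$. Weights with zero entries are classified only in the cases covered by Theorem~\ref{thm:l1}. Our sufficient conditions apply to weights computed from the data, provided the resulting matrix meets them. When a necessary condition fails, a split occurs for some data, not necessarily for the observed ones.
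\end{remark}

\section{Order-preserving weights guaranteeing no split}
\label{sec:order}

Let now $p=1$ and $\Omega=|\cdot|$, and label the groups so that $y_1\le\dots\le y_K$. Theorem~2 of \citet{CGR} excludes splits when $w_{k\ell}=n_kn_\ell f(|y_k-y_\ell|)$ with $f$ positive and decreasing. For such weights, $a_{k\ell}=w_{k\ell}/(n_kn_\ell)$ is a \emph{Robinson matrix}, which means that $a_{km}\le\min(a_{k\ell},a_{\ell m})$ for $k<\ell<m$.

We determine all the weights that work for a given order. Let $\Pi$ be isotonic regression, that is, the projection for $\|\cdot\|$ onto the cone of nondecreasing vectors. Put $s_k=\sum_{\ell\ne k}Q_{k\ell}\sign(k-\ell)$.

\begin{theorem}\label{thm:order}
For positive weights, the following are equivalent.
\begin{enumerate}
\item[(a)] The path has no split whenever $y_1\le\dots\le y_K$.
\item[(b)] The vector $\beta(\lambda)$ is nondecreasing for all $\lambda$ whenever $y_1<\dots<y_K$.
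\item[(c)] $J(\Pi\one_A)\le J(\one_A)$ for every $A\subset\{1,\dots,K\}$.
\end{enumerate}
In this case $\beta(\lambda)=\Pi(y-\lambda s)$ for all nondecreasing $y$. The conditions hold if $(a_{k\ell})$ is a Robinson matrix.
\end{theorem}

The proof is in Appendix~\ref{app:order}. The link between order and splits is due to \citet{CGR}. The step from (b) to (c) is the classical invariance argument of \citet[Chapter~IV]{Brezis}, and the isotonic formula is known for uniform weights \citep{LLST}.

Since $\Pi$ does not depend on $w$, the inequalities in (c) are linear in $w$ and define a polyhedral cone. One may therefore add to distance-decreasing weights any positive weights satisfying \eqref{eq:local}, and the path is still a tree. The sum need not be monotone in the distance.

\appendix
\section{Proofs}

\subsection{Theorem \ref{thm:smooth}: product weights for smooth norms}
\label{app:smooth}

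We first prove sufficiency. We then describe the path near its final collapse, and deduce in turn the two parts of \eqref{eq:product}.

\subsubsection{Sufficiency}

Assume \eqref{eq:product}. Let $(\beta,\tau)$ satisfy \eqref{eq:kkt} at $\lambda$, let $C$ be a maximal set on which $\beta$ is constant, and let $\lambda'>\lambda$. Let $(\beta',\tau')$ satisfy the optimality conditions at $\lambda'$ of the problem with $C$ contracted. It suffices to show that $\beta'$ solves the original problem. By Lemma~\ref{lem:velocity} for the contracted problem, $\xi=(\beta-\beta')/(\lambda'-\lambda)$ lies in $V$ and is constant on $C$.

Put $\theta_i=n_i/x_i$, $x_C=\sum_{i\in C}x_i$ and $\theta_C=n_C/x_C$. Since $\Omega$ is smooth, $\tau_{ik}=\tau_{Ck}$ for all $i\in C$ and $k\notin C$. For $i\in C$, equation \eqref{eq:kkt} thus reads
\begin{equation}\label{eq:inside}
\theta_i(y_i-\beta_C)=\lambda\sum_{j\in C\setminus\{i\}}x_j\tau_{ij}+E,
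\qquad E=\lambda\sum_{k\notin C}x_k\tau_{Ck}.
\end{equation}
Let $E'=\lambda'\sum_{k\notin C}x_k\tau'_{Ck}$. The contracted equations give $E=\theta_C(y_C-\beta_C)$ and $E'=\theta_C(y_C-\beta'_C)$, so $E'-E=(\lambda'-\lambda)\theta_C\xi_C$.

For $i,j\in C$ and $k\notin C$, define $\tau'_{ik}=\tau'_{Ck}$ and
\[
\lambda'\tau'_{ij}=\lambda\tau_{ij}+(\lambda'-\lambda)\,\frac{\theta_i-\theta_j}{x_C}\,\xi_C .
\]
The $\tau'_{ij}$ are antisymmetric. They satisfy $\Omega^\circ(\tau'_{ij})\le1$, because
\[
|\theta_i-\theta_j|\,\Omega^\circ(\xi_C)\le|\theta_i-\theta_j|\,S_{ij}\le x_i+x_j\le x_C.
\]
The equations for $k\notin C$ are those of the contracted problem. For $i\in C$, we have $\sum_{j\in C}x_j(\theta_i-\theta_j)/x_C=\theta_i-\theta_C$. Hence both sides of \eqref{eq:inside} change by $(\lambda'-\lambda)\theta_i\xi_C$ when we pass to the primed quantities. So \eqref{eq:kkt} holds at $\lambda'$, and $C$ has not split.

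\subsubsection{The path near a collapse}

Let $N$ be the set of nonzero centered $\xi$ with $\|\xi\|^2=J(\xi)$. The weights are positive, so each nonzero centered $\xi$ has exactly one positive multiple in $N$, namely $\xi J(\xi)/\|\xi\|^2$. Every element of $V$ has the form $t\xi$ with $\xi\in N$ and $0\le t\le1$. Call $\xi\in N$ \emph{generic} if its components are distinct and no three are collinear. Since $p\ge2$, generic vectors are dense in $N$.

\begin{lemma}\label{lem:collapse}
Consider at least two groups with positive weights, and a smooth strictly convex norm. Let $\xi$ be generic, put $\sigma_{k\ell}=\nabla\Omega(\xi_k-\xi_\ell)$, and take the data $y_k=\sum_{\ell\ne k}Q_{k\ell}\sigma_{k\ell}$. Then $\eta(\lambda)=\beta(\lambda)/(1-\lambda)$ lies in $V$ for $\lambda<1$, and $\eta(\lambda)\to\xi$ as $\lambda\uparrow1$.
\end{lemma}

\begin{proof}
The multipliers $\sigma$ show that $\beta(1)=0$, so $\eta(\lambda)\in V$ by Lemma~\ref{lem:velocity}. Let $\zeta\in V$ be a limit point as $\lambda\uparrow1$. The equality in \eqref{eq:var} gives $\ip{y}{\eta(\lambda)}\ge\lambda J(\eta(\lambda))$, whence
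\[
\sum_{k<\ell}w_{k\ell}\,\sigma_{k\ell}\cdot(\zeta_k-\zeta_\ell)=\ip{y}{\zeta}\ge J(\zeta).
\]
Thus $\sigma_{k\ell}\cdot(\zeta_k-\zeta_\ell)=\Omega(\zeta_k-\zeta_\ell)$ for every pair. By strict convexity, $\zeta_k-\zeta_\ell=t_{k\ell}(\xi_k-\xi_\ell)$ with $t_{k\ell}\ge0$. The three factors of a nondegenerate triangle must agree, so all $t_{k\ell}$ equal some $t$. Both vectors are centered, so $\zeta=t\xi$, and $\zeta\in V$ gives $t\le1$. Finally $\ip{y}{\xi}=J(\xi)$, so \eqref{eq:var} with $u=\xi$ gives $\ip{\eta(\lambda)}{\xi}\ge J(\xi)=\|\xi\|^2$. Hence $t\ge1$.
\end{proof}

Suppose that $w$ is tree-inducing. Contract $v=\{i,j\}$ and apply Lemma~\ref{lem:collapse} to the contracted problem, whose groups we index by $a,b$. For $\lambda$ close to $1$, the points $\beta_a(\lambda)$ are distinct. The multipliers are then $\tau_{ab}(\lambda)=\nabla\Omega(\eta_a-\eta_b)$, and they tend to $\sigma_{ab}$ because $\nabla\Omega$ is continuous away from $0$. Define
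\[
h_{ab}=\frac{\sigma_{ab}-\lambda\tau_{ab}(\lambda)}{1-\lambda}=-h_{ba}.
\]
For $\lambda$ close to $1$, we have
\begin{gather}
\eta_a=\sum_{b\ne a}Q_{ab}h_{ab},\label{eq:h1}\\
h_{ab}\cdot(\xi_a-\xi_b)\ge\Omega(\xi_a-\xi_b),\qquad
h_{ab}\cdot(\eta_a-\eta_b)\le\Omega(\eta_a-\eta_b),\label{eq:h2}\\
\Omega^\circ\Big(\sum_{k\notin v}c_kh_{vk}\Big)\le r.\label{eq:h3}
\end{gather}
Here \eqref{eq:h1} is \eqref{eq:kkt}, and \eqref{eq:h2} follows from the description of $\partial\Omega$. Inequality \eqref{eq:h3} is Lemma~\ref{lem:pair} for $\lambda<\lambda'<1$, in the limit $\lambda'\uparrow1$.

\subsubsection{Necessity of the product form}

\paragraph*{Four groups.}
Let the groups be $i,j,k,\ell$, and suppose that $w_{ik}w_{j\ell}\ne w_{i\ell}w_{jk}$. Then
\[
\begin{pmatrix}w_{vk}&w_{v\ell}\\ c_k&c_\ell\end{pmatrix}
=\begin{pmatrix}1&1\\ 1/n_i&-1/n_j\end{pmatrix}
\begin{pmatrix}w_{ik}&w_{i\ell}\\ w_{jk}&w_{j\ell}\end{pmatrix}
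\]
is invertible. As $V$ is bounded, \eqref{eq:h1} for $a=v$ and \eqref{eq:h3} bound $h_{vk}$ and $h_{v\ell}$. Then \eqref{eq:h1} for $a=k$ bounds $h_{k\ell}$. The resulting bound $B$ depends neither on $\xi$ nor on $\lambda$.

Let $\lambda\uparrow1$ along a sequence on which $h$ converges. By \eqref{eq:h1} and \eqref{eq:h2}, every generic $\xi$ of the contracted problem admits antisymmetric vectors $h_{ab}$ with
\[
|h_{ab}|\le B,\qquad \xi_a=\sum_{b\ne a}Q_{ab}h_{ab},\qquad h_{ab}\cdot(\xi_a-\xi_b)=\Omega(\xi_a-\xi_b).
\]
By density and compactness, the same is true of every $\xi\in N$. Fix a Euclidean unit vector $u$, and take $\xi\in N$ of the form $\xi_a=t_au$ with $t_v>t_k>t_\ell$. Then $h_{ab}\cdot u=\Omega(u)\sign(t_a-t_b)$, so
\[
t_a=\Omega(u)\sum_{b\ne a}Q_{ab}\sign(t_a-t_b).
\]
The right side is the same for all such $t$. But the centered triples with $t_v>t_k>t_\ell$ form infinitely many rays, and each ray gives an element of $N$. This contradiction proves that $w_{ik}w_{j\ell}=w_{i\ell}w_{jk}$.

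\paragraph*{Any number of groups.}
We first check that positive tree-inducing weights remain tree-inducing when a set $L$ is contracted. Let $(\beta,\tau)$ satisfy the contracted optimality conditions at $\lambda$, for some data. For $m\in L$, define $y_m=\beta_L+\lambda\sum_{k\notin L}Q_{mk}\tau_{Lk}$. These points have weighted mean $y_L$. The vector $\beta$ solves the original problem, with multipliers $\tau_{mk}=\tau_{Lk}$ across $L$ and zero multipliers inside $L$. At any larger penalty, all its fused pairs are still fused. The solution is then constant on $L$, so it solves the contracted problem, which therefore has no split.

Let $K\ge4$, fix distinct $i,j,k$, and contract the set $L$ of the other groups. The case of four groups gives $w_{ik}/w_{jk}=w_{iL}/w_{jL}$. This ratio therefore equals $\sum_{m\ne i,j}w_{im}\big/\sum_{m\ne i,j}w_{jm}$, which does not depend on $k$. Hence
\[
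x_i=\sqrt{w_{ij}w_{ik}/w_{jk}}
\]
does not depend on $k$, nor on $j$ by symmetry. For $K=3$ the same formula defines $x_i$ without ambiguity. In both cases $x_ix_j=w_{ij}$.

\subsubsection{Necessity of the inequality}

Write $\rho_k=x_k/n_k$ and $x_v=x_i+x_j$. Then $c_k=(\rho_i-\rho_j)x_k$, $Q_{vk}=x_vx_k/n_v$ and $r=\rho_i\rho_jn_v$. By \eqref{eq:h1},
\[
\sum_{k\notin v}c_kh_{vk}=(\rho_i-\rho_j)\,\frac{n_v}{x_v}\,\eta_v .
\]
So \eqref{eq:h3} becomes $|1/\rho_i-1/\rho_j|\,\Omega^\circ(\eta_v)\le x_v$. Letting $\lambda\uparrow1$ replaces $\eta_v$ by $\xi_v$, for any generic $\xi$ of the contracted problem. By density and scaling, the inequality holds for all $\xi\in V$ with $\xi_i=\xi_j$. This gives \eqref{eq:product}. \qed

\subsection{Corollary \ref{cor:width}: width of the family}
\label{app:width}

Here $x_k=n_k\rho_k$. For the first part, note that $\Omega^\circ(a)\Omega(b)\le\kappa|a||b|$. For centered $\xi$ we have $\sum_{k<\ell}n_kn_\ell|\xi_k-\xi_\ell|^2=n\|\xi\|^2$, so the Cauchy--Schwarz inequality gives
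\[
\sum_{k<\ell}n_kn_\ell|\xi_k-\xi_\ell|\le n^{3/2}\|\xi\|/\sqrt2 .
\]
If $\xi\in V$ is nonzero and $\xi_i=\xi_j$, then $|\xi_i|\le\|\xi\|/\sqrt{n_i+n_j}$ and $\Omega^\circ(\xi_i)\le\Omega^\circ(\xi_i)J(\xi)/\|\xi\|^2$. Hence
\[
S_{ij}\le\frac{\kappa\,\rho_{\max}^2\,n^{3/2}}{\sqrt{2(n_i+n_j)}}.
\]
The hypothesis implies $\rho_{\max}^2\le\mathrm e\,\rho_{\min}^2$. Using $|1/\rho_i-1/\rho_j|\le|\log(\rho_i/\rho_j)|/\rho_{\min}$, we get
\[
\Big|\frac1{\rho_i}-\frac1{\rho_j}\Big|\,S_{ij}\le\frac{\mathrm e}{2\sqrt2}\,\rho_{\min}(n_i+n_j)\le x_i+x_j .
\]

For the second part, rescale so that $n_k=1$, $x_j=\min_kx_k=1$ and $x_i=\max_kx_k=R>1$. Lemma~\ref{lem:local} gives $(R-1)(K-2)\le2R$, so $R\to1$.

Take $z\in\R^K$ with $z_i=z_j$ largest and all other entries distinct. Put $g_k=\sum_\ell\sign(z_k-z_\ell)$ and $d=\frac12\one_{\{i,j\}}-\frac1K\one$. Then $\|g\|^2\sim K^3/3$, $g_i\ge0$ and $\|d\|^2=d_i=\frac12-\frac1K$. The vector
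\[
t=\frac g2+\frac{\|g\|}{2\|d\|}\,d
\]
is centered, has $t_i=t_j$, and satisfies $\|t\|^2=\ip{g}{t}\le\sum_{k<\ell}|t_k-t_\ell|$. All weights are at least $1$, so placing $t$ on the first coordinate axis gives an element of $V$. Thus $S_{ij}\ge t_i\ge\|g\|\|d\|/2\sim K^{3/2}/(2\sqrt6)$. The claim follows from \eqref{eq:product}, which reads $(1-1/R)S_{ij}\le R+1$. \qed

\subsection{Theorem \ref{thm:l1}: one inequality per edge for the $\ell_1$-norm}
\label{app:l1}

Necessity is Lemma~\ref{lem:local}. The problem separates across features, so for sufficiency we may take $p=1$.

\subsubsection{Contracting an edge}

\begin{lemma}\label{lem:contract}
If \eqref{eq:local} holds on every edge, it still does after an edge is contracted.
\end{lemma}

\begin{proof}
With $a_{k\ell}=w_{k\ell}/(n_kn_\ell)$, the condition on an edge $\{k,\ell\}$ is
\[
\sum_{m\ne k,\ell}n_m|a_{km}-a_{\ell m}|\le(n_k+n_\ell)\,a_{k\ell}.
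\]
Contract the edge $v=\{i,j\}$, and put $\pi_i=n_i/n_v$, $\pi_j=n_j/n_v$. Then $a_{vm}=\pi_ia_{im}+\pi_ja_{jm}$. On an edge that does not meet $v$, the left side cannot increase, by the triangle inequality. For an edge $\{v,\ell\}$, we must bound $T=\sum_{m\ne i,j,\ell}n_m|a_{vm}-a_{\ell m}|$.

If $\{i,\ell\}$ and $\{j,\ell\}$ are both edges, then
\[
T\le\pi_i(n_i+n_\ell)a_{i\ell}+\pi_j(n_j+n_\ell)a_{j\ell}\le(n_v+n_\ell)a_{v\ell}.
\]
Otherwise, say $a_{i\ell}=0<a_{j\ell}$. Write $a_{vm}-a_{\ell m}=(a_{jm}-a_{\ell m})+\pi_i(a_{im}-a_{jm})$. In the condition on $\{j,\ell\}$, the term $m=i$ equals $n_ia_{ij}$. In the condition on $\{i,j\}$, the term $m=\ell$ equals $n_\ell a_{j\ell}$. Therefore
\begin{align*}
T&\le\big[(n_j+n_\ell)a_{j\ell}-n_ia_{ij}\big]+\pi_i\big[n_va_{ij}-n_\ell a_{j\ell}\big]\\
&=(n_j+\pi_jn_\ell)a_{j\ell}=(n_v+n_\ell)a_{v\ell}.\qedhere
\end{align*}
\end{proof}

\subsubsection{Building the multipliers}

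We prove the following by induction on $K\ge1$. \emph{Suppose that \eqref{eq:local} holds on every edge, that $(\beta,\tau)$ satisfies \eqref{eq:kkt} at $\lambda$, and that $\lambda'>\lambda$. Then some $(\beta',\tau')$ satisfies \eqref{eq:kkt} at $\lambda'$, keeps every fused edge fused, and has
\begin{equation}\label{eq:increment}
\lambda'\tau'_{k\ell}=\lambda\tau_{k\ell}+(\lambda'-\lambda)h_{k\ell},\qquad|h_{k\ell}|\le1,
\end{equation}
on every edge.} The case $K=1$ is trivial.

Suppose first that an edge $v=\{i,j\}$ is fused in $\beta$, and contract it. By Lemma~\ref{lem:contract}, the induction hypothesis provides $\beta'$ and $h$ for the contracted problem. On the original edges, set
\[
h_{ik}=h_{jk}=h_{vk},\qquad h_{ij}=-\frac1r\sum_{k\notin v}c_kh_{vk},
\]
and define $\tau'$ by \eqref{eq:increment}. Condition \eqref{eq:local} gives $|h_{ij}|\le1$, so $|\tau'|\le1$ on all edges. The equations for $k\notin v$ and the weighted sum of those for $i$ and $j$ are the contracted equations. The difference of the equations for $i$ and $j$ still holds, because $rh_{ij}+\sum_kc_kh_{vk}=0$.

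It remains to check that $\tau'_{ik}$ is a subgradient at $\beta'_v-\beta'_k$ on each edge $\{i,k\}$; the case of $j$ is identical. If $\beta_v=\beta_k$, then $\beta'_v=\beta'_k$ and $|\tau'_{ik}|\le1$ suffices. If $\beta_v\ne\beta_k$, then $\tau_{ik}=\tau_{vk}$, so $\tau'_{ik}=\tau'_{vk}$.

Suppose now that no edge is fused. Keep $\tau$ fixed and let $\beta$ move linearly according to \eqref{eq:kkt}. This corresponds to $h=\tau$ and is valid up to and including the first value $\lambda_1$ at which an edge fuses. If there is no such value below $\lambda'$, we are done. Otherwise, apply the first case from $\lambda_1$ to $\lambda'$ and add the two increments. \qed

\subsection{Theorem \ref{thm:linf}: splits for the $\ell_\infty$-norm}
\label{app:linf}

Suppose that positive weights $w$ are tree-inducing, so that \eqref{eq:local} holds for every pair. Let $i,j,k$ be three smallest groups, with $n_i,n_j\le n_k$ and $Q:=Q_{ik}\ge Q_{jk}$. Let $L$ be the set of the other groups, and put
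\[
v=\{i,j\},\qquad D=\sum_{\ell\in L}Q_{k\ell},\qquad\mu=\frac1{n_v}+\frac1{n_k}.
\]

\paragraph*{Bounds on the weights.}
We use repeatedly that $Q_{ba}\le Q_{ab}$ when $n_a\le n_b$. It gives at once $\mu w_{ik}\le2Q$ and $\mu w_{vk}=Q_{vk}+Q_{ki}+Q_{kj}\le3Q$. Condition \eqref{eq:local} on $\{i,k\}$ gives
\[
Q_{ij}\le Q_{kj}+2Q\le3Q,\qquad\sum_{\ell\in L}Q_{i\ell}\le D+2Q .
\]
On $\{j,k\}$ it gives $Q_{ji}\le3Q$, so $r\le6Q$. On $\{i,\ell\}$ with $\ell\in L$, it gives $Q\le Q_{k\ell}+2Q_{i\ell}$. Summing over $L$ yields $(K-3)Q\le3D+4Q$, so $D>15Q$ for $K\ge53$. We can therefore choose $t$ with
\[
\frac{4Q}{D-3Q}<t<\frac13 .
\]

\paragraph*{A violation of Lemma \ref{lem:pair}.}
Let $e_1,e_2,e_3$ be the first coordinate vectors, let $M$ be large, and let $\alpha_\ell\in(0,1)$, $\ell\in L$, be distinct. In the problem with $v$ contracted, put
\[
\beta_v=0,\qquad\beta_k=-M(e_1+e_2),\qquad\beta_\ell=M(\alpha_\ell e_1-e_3).
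\]
The norm is differentiable at every difference except $\pm(\beta_v-\beta_k)$. The gradients are $\tau_{v\ell}=e_3$, $\tau_{k\ell}=-e_1$ and $\tau_{\ell m}=\pm e_1$. Choose $\tau_{ik}=e_1$ and $\tau_{jk}=e_2$, both in $\partial\Omega(\beta_v-\beta_k)$, and set $w_{vk}\tau_{vk}=w_{ik}e_1+w_{jk}e_2$. Define the contracted data by \eqref{eq:kkt} at $\lambda=1$.

At $\lambda'=1+t$, take $\tau'_{vk}=e_2$, keep the other multipliers, and define $\beta'$ by the equation in \eqref{eq:kkt}. The displacement $\beta'-\beta$ does not depend on $M$. For large $M$, the unchanged multipliers are therefore still gradients of $\Omega$ at the corresponding differences. Moreover,
\[
(\beta'_v-\beta'_k)\cdot(e_1-e_2)=2\mu w_{ik}-t(D-\mu w_{vk})\le4Q-t(D-3Q)<0 .
\]
So $\Omega$ is differentiable at $\beta'_v-\beta'_k$ with gradient $e_2$, and $(\beta',\tau')$ is optimal.

In Lemma~\ref{lem:pair}, the first two coordinates of $G'-G$ are $-Q$ and $(1+t)(Q-Q_{jk})+Q_{jk}\ge Q$. The dual norm is the $\ell_1$-norm, so $\Omega^\circ(G'-G)\ge2Q>6Qt\ge tr$. This contradicts the lemma. \qed

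\subsection{Theorem \ref{thm:order}: ordered data in one dimension}
\label{app:order}

We use two standard facts about $b=\Pi z$. First, $\ip{z-b}{u}\le0$ for every nondecreasing $u$. Second, $\ip{z-b}{\one_C}=0$ for every \emph{block} $C$, that is, every maximal interval on which $b$ is constant. Note also that $J(u)=\ip su$ for nondecreasing $u$. All means below are weighted by the sizes.

\paragraph*{(a) implies (b).}
The path is continuous and tends to $y$ as $\lambda\to0$. Two coordinates can exchange their order only by meeting and then separating, which is a split.

\paragraph*{(b) implies (c).}
The solution is continuous in $y$, so (b) extends to nondecreasing data. Take $u=\one_A$ and $y=\Pi u$, and let $\beta=\beta(\lambda)$. Since $\beta$ is nondecreasing, the projection inequality gives $\ip{y-\beta}{u-y}\ge0$. By \eqref{eq:var},
\[
\lambda\big(J(u)-J(\beta)\big)\ge\ip{y-\beta}{u-y}+\|y-\beta\|^2\ge0 .
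\]
Letting $\lambda\to0$ gives $J(u)\ge J(\Pi u)$.

\paragraph*{(c) implies the isotonic formula.}
Let $y$ be nondecreasing and $b=\Pi(y-\lambda s)$, with blocks $C_1<\dots<C_m$. For nondecreasing $u$ we have $\ip{y-b}{u}\le\lambda J(u)$. Equality holds if $u$ is also constant on the blocks, in particular for $u=b$. To obtain \eqref{eq:var}, we must extend the inequality to all $u$.

Write $\cut(A)=J(\one_A)$, a submodular function. Fix $A$, and put $U_t=\bigcup_{t'>t}C_{t'}$ and $A_t=U_t\cup(A\cap C_t)$. The isotonic regression of the restriction of $\one_A$ to $C_t$ takes values in $[0,1]$. Hence $d=\one_{A_t}-\Pi\one_{A_t}$ vanishes outside $C_t$. As $\ip d\one=0$, we get $\ip bd=0$. Also $\ip yd\le0$, since $y$ is nondecreasing. By (c),
\[
\ip{y-b}{\one_{A_t}}\le\ip{y-b}{\Pi\one_{A_t}}\le\lambda J(\Pi\one_{A_t})\le\lambda\cut(A_t).
\]
Subtract the equality $\ip{y-b}{\one_{U_t}}=\lambda\cut(U_t)$ and use submodularity:
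\[
\ip{y-b}{\one_{A\cap C_t}}\le\lambda\big[\cut(A_t)-\cut(U_t)\big]
\le\lambda\big[\cut(A\cap U_{t-1})-\cut(A\cap U_t)\big].
\]
Summing over $t$ gives $\ip{y-b}{\one_A}\le\lambda\cut(A)$. Since $\ip{y-b}{\one}=0$ and $J(u)=\int_\R\cut(\{u>\theta\})\,d\theta$, the inequality holds for all $u$. Thus $b=\beta(\lambda)$.

\paragraph*{The isotonic formula implies (a).}
Let $C$ be a block of $\Pi z$, where $z=y-\lambda s$. Whenever $C$ is divided into two intervals $I<I'$, the mean of $z$ on $I$ is at least its mean on $I'$. For $\lambda'>\lambda$, the same is true of
\[
z'=y-\lambda's=\frac{\lambda'}\lambda\,z-\Big(\frac{\lambda'}\lambda-1\Big)y,
\]
because $y$ is nondecreasing. Suppose that $b'=\Pi z'$ jumps between $I$ and $I'$. The weighted sum of $z'-b'$ over any final segment of $\{1,\dots,K\}$ is nonpositive, and it is zero for the segment starting at $I'$. So the mean of $z'$ is at most that of $b'$ on $I$, and at least that of $b'$ on $I'$. The mean of $z'$ is then strictly smaller on $I$ than on $I'$, a contradiction. Hence $b'$ is constant on $C$.

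\paragraph*{Robinson matrices satisfy (b).}
We use a nonlinear version of a monotonicity argument from spectral seriation \citep{ABH}. Replace $|t|$ in $J$ by $\sqrt{t^2+\varepsilon}$, whose derivative $\varphi$ is odd and increasing. The gradient flow of the smoothed criterion is
\[
\dot u_k=y_k-u_k+\lambda\sum_{\ell\ne k}n_\ell\,a_{k\ell}\,\varphi(u_\ell-u_k).
\]
Start it at the strictly increasing vector $y$. Suppose that there is a first time at which $u_k=u_{k+1}$ for some $k$. At that time $u$ is nondecreasing and $\dot u_{k+1}-\dot u_k\le0$. However,
\[
\dot u_{k+1}-\dot u_k=y_{k+1}-y_k+\lambda\sum_{\ell\ne k,k+1}n_\ell\,(a_{k+1,\ell}-a_{k\ell})\,\varphi(u_\ell-u_k)>0,
\]
since the Robinson property makes every term of the sum nonnegative. So $u$ stays increasing. By strong convexity it converges to the minimizer of the smoothed criterion, and that minimizer tends to $\beta(\lambda)$ as $\varepsilon\to0$. Hence $\beta(\lambda)$ is nondecreasing. \qed

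\end{document}
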